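# Lower bound and matching design for nonlinear spring–damper reference models of soft suspension systems on a Brownian road

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonlinear reference models, such as the bioinspired X-shaped leg, are used in active suspensions on the premise that their nonlinearity suppresses vibration. This paper determines how large that benefit can be. The setting is a quarter car with an undamped tyre that tracks a spring–damper model exactly on a Brownian road and has a regular stationary response. Let $r$ be the sprung-to-unsprung mass ratio and $\Lambda$ the ratio of mean tangent damping to mean secant damping. In an explicit range of soft designs, nonlinearity can reduce the product of RMS acceleration and RMS stroke by at most the factor $\sqrt{1+r\max(0,1-1/\Lambda)}$, apart from a correction that vanishes for linear damping and in the soft limit. In that range, therefore, no nonlinear spring gains anything with a linear damper. Conversely, a position-dependent, slightly asymmetric damper is constructed which attains the bound in the soft limit for all $r\ge1$, up to an absolute constant that tends to one as $\Lambda\downarrow1$. The best possible gain is thus of order $\sqrt r$, and a strict gain exists whenever $r>2+2\sqrt2$.

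## I. Introduction

A suspension has to isolate the vehicle body from the road while using little stroke and keeping the tyre load steady. These requirements conflict, and a softer design usually pays for its comfort with a longer stroke. One way of designing an active suspension is to choose a virtual isolator and make the vehicle follow it. In Ref. [2], a bioinspired X-shaped structure was adopted for this purpose. In Ref. [1], Hu et al. tracked the same structure by approximation-free prescribed performance control and reported a reduction of about 79% in root-mean-square (RMS) acceleration, which they attributed partly to the nonlinearity of the model. However, the comparisons were with a much stiffer passive suspension and with another controller using the same model. They leave open how much this model, or any other of its form, can gain over a well-tuned linear one.

The linear problem is well understood. Optimal passive designs were obtained analytically in Refs. [3], [4], and optimal active designs follow from linear-quadratic theory [5], [6]. That theory does not settle the present question, because a spring–damper law sees only two of the four states. Nonlinear passive suspensions have mainly been optimized within parametric families [7], [8]. In Ref. [8], for instance, asymmetric damping was tuned by simulation. Exact results for arbitrary nonlinearities are scarce. Clark and Smith [9] derived by Itô calculus the invariance of the mean power absorbed from a Brownian road. The closest result is due to Halvorsen [10], who proved by covariance inequalities that, under a mild parameter condition, nonlinear stiffness cannot improve a single-mass energy harvester driven by white noise.

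The contributions of this paper are as follows. Firstly, a lower bound is proved for all soft spring–damper reference models with a regular stationary response. It depends on the nonlinearity only through one damping ratio. Secondly, for every linear damper and an explicit set of weights on acceleration, stroke and tyre load, a linear spring is proved optimal among all springs with such a response. Thirdly, a dissipative nonlinear damper is constructed which shows that the first bound has the correct order in the soft limit, and the correct constant when the damping ratio is close to one.

Several tools are borrowed. The balance between phase-space contraction and Fisher information is known from stochastic thermodynamics and Fokker–Planck theory [11], [12]. The averaging uses perturbed test functions [13]. The construction was suggested by the cooling of a slow oscillator through a fast mode [14], [15].

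Section II formulates the problem. Section III contains the bounds and the construction. Section IV applies them to the vehicle of Ref. [1], and Section V concludes.

## II. Problem formulation

Consider the quarter car

$$m_s\ddot z_s=-F,\qquad m_u\ddot z_u=F-k_t(z_u-z_r),\qquad dz_r=\sigma\,dW. \tag{1}$$

Here $z_s,z_u,z_r$ are the displacements of body, wheel and road, $F$ is the total suspension force including the actuator, and $W$ is a standard Brownian motion. This is the model of Ref. [1] with the tyre damping and the low cut-off frequency of the road set to zero.

The reference model has the form used in Ref. [1],

$$M\ddot y_r+f(y_r)+g(y_r,\dot y_r)=-M\ddot z_u,$$

but $f$ and $g$ are now arbitrary smooth, globally defined functions. Put $z=z_s-z_u$ and $v=\dot z$. Exact tracking means $z\equiv y_r$. After absorbing the factor $m_s/M$, it gives

$$F=f(z)+g(z,v). \tag{2}$$

Define $r=m_s/m_u$, $\mu=m_sm_u/(m_s+m_u)$ and $\omega_0^2=k_t/(m_s+m_u)$. Choose units with $\mu=\omega_0=1$ and $(1+r)^2\sigma^2=2r$. With $q=(1+r)(z_u-z_r)$ and $s=r\dot z_s+\dot z_u$, system (1) becomes

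$$\dot z=v,\qquad \dot v=q-F,\qquad dq=(s-rv)\,dt-\sqrt{2r}\,dW,\qquad \dot s=-q. \tag{3}$$

**Assumption 1.** The process $(z,v,q,s,F)$ is nonanticipating, stationary and square integrable.

**Assumption 2.** The force has the form (2), $F_v=\partial F/\partial v$ is integrable, and the stationary law of $(z,v,q,s)$ has a $C^2$ density.

A law (2), together with a stationary regime satisfying both assumptions, is called *admissible*. Appendix A shows that the density exists automatically in the main cases, including nonconstant analytic springs with position-dependent damping.

Let $\zeta=z-Ez$, $\langle X,Y\rangle=E[XY]$ and $\|X\|^2=EX^2$. The indices of acceleration, stroke, stroke velocity and tyre load are

$$A=\|F\|^2,\qquad Z=\|\zeta\|^2,\qquad U=\|v\|^2,\qquad T=\|q\|^2 .$$

Thus the stroke is measured about its mean. In physical units, $A=2EF^2/(k_t\sigma^2\mu\omega_0)$. The *gain* and the *damping ratio* are the dimensionless numbers

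$$G=\frac1{\sqrt{AZ}}=\frac{\sigma^2\sqrt{k_t(m_s+m_u)}}{2m_s\,\mathrm{RMS}(\ddot z_s)\,\mathrm{RMS}(\zeta)},\qquad \Lambda=\frac{E F_v}{E[Fv]/Ev^2}. \tag{4}$$

**Lemma 1.** Let $\ell=q-F+\zeta$. Under Assumption 1,

$$\langle\zeta,v\rangle=\langle\ell,v\rangle=0,\quad \langle q,v\rangle=\langle F,v\rangle=1,\quad \langle\ell,\zeta\rangle=Z-U,\quad \langle\ell,q\rangle=rU. \tag{5}$$

A linear law $F=kz+cv$ is asymptotically stable exactly when $k,c>0$, and then

$$Z=U=1/c,\qquad A=c+k^2/c,\qquad G^2=(1+k^2/c^2)^{-1}. \tag{6}$$

**Proof.** The Itô drifts of $\zeta^2/2$, $(q^2+s^2)/2$, $v^2/2$, $\zeta v$ and $vq-\zeta s$ are

$$\zeta v,\qquad r(1-qv),\qquad v(q-F),\qquad v^2+\zeta\ell-\zeta^2,\qquad q\ell-rv^2 .$$

Their means vanish, which gives (5). The identity $\langle F,v\rangle=1$ is the power invariance of Ref. [9].

The linear law has characteristic polynomial $\lambda^4+c\lambda^3+(1+r+k)\lambda^2+c\lambda+k$, so the Routh–Hurwitz test gives the stability claim. Here $Ez=0$, and (5) gives $U=1/c$. The drifts of $\zeta q$, $s^2$, $vs$ and $\zeta s$ give $\langle\zeta,s\rangle=\langle F,s\rangle=-1$ and $\langle v,s\rangle=\langle\zeta,q\rangle=kZ-U$. Hence $-1=-k+c(kZ-U)$, and (6) follows. ∎

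The supremum of $G$ over linear models is therefore 1. A model with $G>1$ needs less stroke than every linear model of equal or better comfort.

## III. Lower bounds and reference model design

Two standard results will be used.

**Proposition 1** [16]. If smooth vector fields $X_0,X_1$ and their iterated brackets span the whole space at every point, then every invariant probability of the diffusion generated by $X_0+rX_1^2$ has a smooth density.

**Proposition 2** [17]. Let $L$ generate a diffusion with locally Lipschitz coefficients, and let $Q\ge1$ be smooth and tend to infinity at infinity. Suppose that $LQ^j\le\lambda_j(C_j-Q^j)$, with $\lambda_j>0$, for every integer $j\ge1$. Then there is an invariant probability with $EQ^j\le C_j$ for all $j$.

### A. Entropy balance

The identities (5) hold for every controller satisfying Assumption 1. The next inequality uses the absence of memory in (2).

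**Lemma 2.** For an admissible law, $EF_v>0$, and every square-integrable $\varphi(z,v)$ satisfies

$$\|q-\varphi\|^2\ge r/EF_v=rU/\Lambda. \tag{7}$$

**Proof.** Let $\nu$ be the stationary density and $X_0$ the drift field of (3). Since $\operatorname{div}X_0=-F_v$,

$$r\nu_{qq}-X_0\cdot\nabla\nu+F_v\nu=0 .$$

For $j\ge2$, define $\Phi_j(0)=\Phi_j'(0)=0$ and $\Phi_j''(t)=(t+1/j)^{-1}-(t+j)^{-1}$. Then $0\le\Phi_j(t)\le2t\ln j$. As $j\to\infty$, one has $\Phi_j''(t)\uparrow1/t$ and $0\le t\Phi_j'(t)-\Phi_j(t)\uparrow t$. Multiplication by $\Phi_j'(\nu)$ gives

$$r\Phi_j''(\nu)\nu_q^2=r\partial_q^2\Phi_j(\nu)-\operatorname{div}\big(\Phi_j(\nu)X_0\big)+F_v\big(\nu\Phi_j'(\nu)-\Phi_j(\nu)\big).$$

Integrate against cut-off functions that increase to 1 and whose first two derivatives tend uniformly to zero. The first two terms on the right disappear in the limit, because $(1+|X_0|)\nu$ is integrable. Letting $j\to\infty$, monotone and dominated convergence give

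$$r\int_{\nu>0}\nu_q^2/\nu=EF_v. \tag{8}$$

Since $\nu_q=0$ where $\nu=0$, the Cauchy–Schwarz inequality shows that $(q-\varphi)\nu_q$ is integrable. Integration by parts on almost every line in the $q$ direction gives $\int(q-\varphi)\nu_q=-1$. A second use of Cauchy–Schwarz, with (8), proves (7). ∎

### B. Proposed lower bound and proof

**Theorem 1.** Consider an admissible law with $A\le2$, and put $K=1+r\max(0,1-1/\Lambda)$. Then

$$G^2\le K+\frac{K-1}{4K}A^2. \tag{9}$$

In particular, $G\le1$ whenever $\Lambda\le1$. With $K=1+r$, inequality (9) holds for every controller that satisfies Assumption 1 and has $A\le2$.

**Proof.** Put $n=F-v/U$. By (5),

$$\|n\|^2=A-1/U,\qquad \|\ell\|^2=rU+\langle\ell,\zeta-n\rangle .$$

The difference $\ell-q$ is a function of $(z,v)$, so Lemma 2 gives $\|\ell-\varphi\|^2\ge(1+r-K)U$. For $K=1+r$ this is trivial and needs no assumption on the form of $F$ or $\varphi$. Expanding the square yields

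$$(K-1)U+\langle\ell,\zeta-n-2\varphi\rangle+\|\varphi\|^2\ge0. \tag{10}$$

Choose $\varphi=-(K-1)\zeta-n/2$ and use $\langle\ell,\zeta\rangle=Z-U$. The result is

$$KU\le K^2Z+(K-1)\langle\zeta,n\rangle+\|n\|^2/4. \tag{11}$$

Moreover,

$$U=\frac1{A-\|n\|^2}\ge\frac1A+\frac{\|n\|^2}{A^2},\qquad \langle\zeta,n\rangle\le\frac{A^2Z}4+\frac{\|n\|^2}{A^2},\qquad \frac14\le\frac1{A^2}.$$

After substitution in (11), the terms in $\|n\|^2$ cancel. This leaves $K/A\le\big(K^2+(K-1)A^2/4\big)Z$, which is (9). ∎

**Remark 1.** The ratio $\Lambda$ can be bounded without knowing the stationary law. Stationarity of functions of $z$ gives $E[v\mid z]=0$. Hence $0<c_{\min}\le F_v\le c_{\max}$ implies $E[Fv]\ge c_{\min}U$ and $\Lambda\le c_{\max}/c_{\min}$. A linear damper has $\Lambda=1$, whether the spring is hardening, bistable or of quasi-zero stiffness. The endpoint $K=1+r$ belongs to linear-quadratic theory [5], [6] and is included for comparison.

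### C. Analysis including the tyre load

The next result includes road holding and places no restriction on $A$.

**Theorem 2.** Let $0<\kappa<1$ and $\kappa\le\rho(2-\rho)$, and define $J=(1-\kappa)(A+\rho^2Z)+\kappa T$. For every $c>0$ and every admissible law $F=f(z)+cv$,

$$J\ge J_0+\Big(1-\frac{(\kappa+\rho^2)^2}{4\rho^2}\Big)\|f-\kappa\zeta\|^2\ge J_0,\qquad J_0=c+\frac{\kappa r+(1-\kappa)(\kappa+\rho^2)}c. \tag{12}$$

The linear spring $f=\kappa z$ attains $J_0$.

**Proof.** Since $\langle f,v\rangle=0$, the identities (5) give $U=1/c$, $A=c+\|f\|^2$ and

$$T=rU+c-\langle\ell,\zeta-f\rangle+\|\zeta-f\|^2 .$$

Put $\xi=f-\kappa\zeta$. Then $(1-\kappa)\|f\|^2+\kappa\|\zeta-f\|^2=\kappa(1-\kappa)Z+\|\xi\|^2$, and therefore

$$J=J_0+\|\xi\|^2+(1-\kappa)\rho^2(Z-U)+\kappa\langle\ell,\xi\rangle. \tag{13}$$

Apply (10) with $K=1$, $n=f$ and $\varphi=-(\kappa+\rho^2)\xi/(2\rho^2)$. After multiplication by $\rho^2$, it reads

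$$(1-\kappa)\rho^2(Z-U)+\kappa\langle\ell,\xi\rangle\ge-\frac{(\kappa+\rho^2)^2}{4\rho^2}\|\xi\|^2 .$$

This proves (12). For $f=\kappa z$ one has $\xi=0$ and $Z=U$, so (13) gives $J=J_0$. ∎

**Remark 2.** The choice $\rho=1$ is always allowed. Take any linear design with physical stiffness $0<k<\mu\omega_0^2$ and keep its damper. No admissible change of the spring can improve one of $A,Z,T$ without worsening another.

### D. Reference model design and sharpness analysis

By Theorem 1, any gain of a soft design requires a nonlinear damper. Such a damper is designed in three steps. Fix $0<\varepsilon<1$.

**Step 1: Shape functions.** Choose a smooth odd function $\theta$ with $0\le\theta'\le1$, $|\theta|\le1/2$, and $\theta(x)=x$ for $|x|\le1/4$.

Choose also a smooth even function $\psi$ whose derivative is compactly supported, nonnegative on $[0,\infty)$ and positive on $(0,1]$. Set

$$h(I)=\frac1{2\pi}\int_0^{2\pi}\psi(\sqrt{2I}\sin t)\,dt .$$

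Then $h$, $h'$ and $Ih'$ are bounded, and $h'>0$ for $I>0$. Let $E_0$ denote expectation when $I$ is exponential with mean one. Require

$$E_0h=0,\qquad E_0[Ih']=1,\qquad k_0:=\max\big(E_0h^2,\;E_0[Ih'^2]\big)\le1+\varepsilon/2. \tag{14}$$

To meet (14), cut off the derivative of $v^2$ at a large radius, then add and multiply by constants to obtain the two equalities. As the radius grows, $h\to I-1$ and $h'\to1$ with $h'$ uniformly bounded, so $k_0\to1$. Integration by parts also gives $E_0[Ih]=1$.

**Step 2: Amplitudes.** For $r\ge1$ and $0<\gamma\le1$, define $w,N$ and $\alpha,\beta>0$ by

$$w=\gamma+1/r,\qquad N=1+1/w,\qquad \alpha^2=\gamma/\sqrt N,\qquad \beta^2=\gamma\sqrt N .$$

These satisfy

$$\alpha\beta=\gamma,\quad \alpha^2N=\beta^2,\quad \alpha^2\le\gamma\le w\le2,\quad \gamma\le\beta^2,\quad \gamma^2/w\le\beta^4\le2\gamma. \tag{15}$$

**Step 3: The law.** For small $\delta>0$, use units in which $m_u=k_t=1$ and $\sigma^2=2\delta^3$. Define

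$$F=\delta^3c(z)v+r\delta^4\big(z+\beta\psi(v)\big),\qquad c(z)=1+\theta(\alpha z). \tag{16}$$

For small $\delta$ one has $F_v>0$ everywhere. Thus (16) consists of the preloaded linear spring $F(z,0)$ and the dissipative damper $F(z,v)-F(z,0)$.

**Remark 3.** The even term $\psi$ rectifies wheel hop into a mean force on the body. The factor $c(z)$ makes the wheel-hop energy depend on the past position of the body. Together they raise the scaled damping rate of the body from $1/r$ to about $1/r+\gamma$. The wheel supplies the memory that the law lacks.

**Theorem 3.** For every $0<\varepsilon<1$ there is $\gamma_0>0$ with the following property. For every system (1) with $r\ge1$ and every $0<\gamma\le\gamma_0$, there are admissible laws (16) with $F_v>0$ and arbitrarily small $A$ such that

$$|\Lambda-1-\gamma|\le\varepsilon\gamma,\qquad G^2\ge(1+r\gamma)\left(1-(2+\varepsilon)\gamma\sqrt{1+\frac r{1+r\gamma}}\right). \tag{17}$$

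**Proof.** The proof has three phases. The first takes the limit $\delta\to0$, the second bounds its moments uniformly in $r$, and the third computes the indices.

**Phase A.** Here $r$ and $\gamma$ are fixed. Let $P(z)=\int_0^zc$, and use the state $x=(y,p,a,b)$ given by

$$y=z_s-z_r,\qquad \delta^2p=\dot z_s+\delta^3P(z)/r,\qquad a=z_r-z_u,\qquad b=-\dot z_u .$$

Then $z=y+a$, $v=b+\delta^2p-\delta^3P(z)/r$ and $\dot p=-\delta^2(z+\beta\psi(v))$. The generator is

$$L_\delta=R+\delta^2B+\delta^3S+\delta^4D_\delta, \tag{18}$$

where $D_\delta$ is a vector field of size $O(1+|x|)$ uniformly in $\delta$, and

$$R=b\partial_a-a\partial_b,\qquad B=p\partial_y-(y+a+\beta\psi(b))\partial_p,$$

$$S=-r^{-1}P(z)\partial_y-c(z)b\,\partial_b+(\partial_a-\partial_y)^2 .$$

Define

$$I=\frac{a^2+b^2}2,\qquad \eta=y+\beta h(I),\qquad H=\frac{\eta^2+p^2}2,$$

$$\Psi=-b+\frac\beta{2\pi}\int_0^{2\pi}t\,\psi(b\cos t-a\sin t)\,dt .$$

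As functions of $(a,b)$, both $h(I)$ and $\Psi$ have bounded derivatives of every positive order. Integration by parts gives $R\Psi=a+\beta\psi(b)-\beta h(I)$, so

$$B=p\partial_y-(\eta+R\Psi)\partial_p. \tag{19}$$

Appendix B provides invariant probabilities whose moments of every order are bounded uniformly in small $\delta$. Together with Appendix A, this proves admissibility. Along a subsequence the probabilities converge weakly, with all moments. From now on $E$ denotes expectation under the limit.

Stationarity and (18) give $E[R\phi]=0$ for every smooth $\phi$ with polynomially bounded derivatives. Hence the limit is invariant under rotations of $(a,b)$. If $\phi=\phi(\eta,p,I)$, then $R\phi=0$, and division by $\delta^2$ gives $E[B\phi]=0$. By (19), this means $E[p\phi_\eta-\eta\phi_p]=0$. Consequently, given $(H,I)$, the angles of $(\eta,p)$ and $(a,b)$ are independent and uniform.

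For $\phi=\phi(H,I)$, (19) gives $B\phi=-R(\Psi\phi_p)$. Therefore

$$L_\delta(\phi+\delta^2\Psi\phi_p)=\delta^3S\phi+O\big(\delta^4(1+|x|)^j\big)$$

for some $j$, and so $E[S\phi]=0$.

Now average $S\phi$ over the angles. Integration by parts in the first angle replaces $P(z)\eta$ by $c(z)p^2$. The term $\partial_a\partial_y\phi$ is odd in $a$. The averages of $\partial_y^2\phi$ and $\partial_a^2\phi$ are, respectively, $(H\phi_H)_H$ and $(I\phi_I)_I+\beta^2Ih'^2(H\phi_H)_H$. Thus

$$E\big[d_1\phi_H+d_2I\phi_I\big]=E\big[(1+\beta^2Ih'^2)(H\phi_H)_H+(I\phi_I)_I\big], \tag{20}$$

where $z=\eta+a-\beta h$ and

$$d_1=E\big[c(z)(p^2/r+\beta h'b^2\eta)\mid H,I\big],\qquad Id_2=E\big[c(z)b^2\mid H,I\big].$$

Note that $1/2\le d_2\le3/2$, and that $\phi=I$ gives $E[c(z)b^2]=1$. By (4) and (16), along the subsequence,

$$A=O(\delta^3),\qquad \Lambda\to Ec(z)\cdot EI,\qquad G^2\to\frac{1+r}{A_0Z_0}, \tag{21}$$

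with $A_0=E[c(z)^2b^2]$ and $Z_0=EH+EI+\beta^2\operatorname{Var}h$.

**Phase B.** In the rest of the proof, constants are independent of $r$ and $\gamma$. Put $Y=1+wH$. The claim is that, for each integer $j\ge1$ and all $\gamma$ below a threshold independent of $r$,

$$EI^j+EY^j\le C_j. \tag{22}$$

Taking $\phi=I^j$ in (20) gives $EI^j\le2jEI^{j-1}$, which bounds the first term.

To estimate $d_1$, write $x_0=a-\beta h$. Symmetry in $\eta$ allows $c(z)\eta$ to be replaced by

$$\Theta=\tfrac12\eta\big[\theta(\alpha x_0+\alpha\eta)-\theta(\alpha x_0-\alpha\eta)\big]\in[0,\alpha\eta^2].$$

Hence $H/(2r)\le d_1\le CY$ everywhere.

On $\Omega=\{1/4\le I\le5\}$, the function $Ih'$ is bounded away from zero, and $\alpha|x_0|\le1/8$ for small $\gamma$. There $\Theta\ge\min(\alpha\eta^2,|\eta|/8)$, so

$$d_1\ge H/(2r)+C^{-1}\min(\gamma H,\beta\sqrt H).$$

By (15), $\beta\sqrt H\ge(\gamma/w)\sqrt{wH}$. Since $1/(rw)+\gamma/w=1$, it follows that

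$$d_1\ge C^{-1}\min(wH,\sqrt{wH})\ge C^{-1}(\sqrt Y-1)\quad\text{on }\Omega. \tag{23}$$

For real $t\ge1$, the choice $\phi=Y^t$ in (20) gives

$$E[d_1Y^{t-1}]\le C_tEY^{t-1}. \tag{24}$$

If $\gamma\le1/r$, then $d_1\ge(Y-1)/4$ everywhere, and (24) proves (22) by induction.

Otherwise $w\le2\gamma$. Choose a smooth $\chi(I)$ with $\chi'=-2$ on $[0,1/4]$ and $\chi'=4$ on $[5,\infty)$. Then $|\chi|\le C(1+I)$ and

$$d_2I\chi'-(I\chi')'\ge1+I-C\mathbf 1_\Omega .$$

Taking $\phi=Y^j\chi$ in (20) yields

$$E[(1+I)Y^j]\le CE[\mathbf 1_\Omega Y^j]+C_jw\,E[(1+I)Y^j].$$

For small $\gamma$ the last term is absorbed on the left. By (23) and (24) with $t=j+1/2$, one obtains $EY^j\le C_jEY^{j-1/2}$. All moments are finite by Phase A, so Hölder's inequality proves (22).

**Phase C.** Only finitely many of the bounds (22) are needed below. One has $|\theta(x)-x|\le|4x|^{20}$ and $\alpha^2z^2\le C\beta^2(Y+I)$. In every expectation below, $c(z)$ or $c(z)^2$ multiplies a quantity bounded by $C(1+H)(1+I)^C$, and $1+H\le4Y/\beta^4$. Therefore $c(z)$ may be replaced by $1+\alpha z$ with error $O(\beta^{16})=O(\gamma^4)$. After this replacement,

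$$d_1=H(w+\gamma\tau_*),\qquad d_2=1-\gamma h,\qquad \tau_*=Ih'-1-h/r,\qquad E_0\tau_*=0 .$$

Let $\tau(I)$, regarded as a function of $(a,b)$, be smooth with polynomially bounded derivatives, and suppose $E_0\tau=0$. Let $\mathcal P_t$ be the planar Ornstein–Uhlenbeck semigroup,

$$\mathcal P_t\tau(\mathbf a)=\mathbb E\,\tau\big(e^{-t/2}\mathbf a+\sqrt{1-e^{-t}}\,\mathbf g\big),$$

where $\mathbf a=(a,b)$ and $\mathbf g$ is standard Gaussian. For $\lambda\ge0$, the radial function $\chi_\lambda=\int_0^\infty e^{-\lambda t}\mathcal P_t\tau\,dt$ satisfies

$$\lambda\chi_\lambda+I\chi_\lambda'-(I\chi_\lambda')'=\tau,\qquad E_0\chi_\lambda=0 .$$

The formula for $\mathcal P_t$ shows that $\chi_\lambda$ and its derivatives in $(a,b)$ have polynomial bounds uniform in $\lambda$.

Taking $\phi=\chi_0$ in (20) gives $E\tau=\gamma E[hI\chi_0']+O(\gamma^4)$. Thus, without the centring condition,

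$$E\tau=E_0\tau+O(\gamma). \tag{25}$$

For centred $\tau$, taking $\phi=H\chi_w$ gives

$$E[H\tau]=E[(1+\beta^2Ih'^2)\chi_w]-\gamma E\big[H(\tau_*\chi_w-hI\chi_w')\big]+O(\gamma^4).$$

By (22), and by (25) applied to $\chi_w$,

$$E[H\tau]=O(\beta^2+\gamma/w). \tag{26}$$

Now take $\phi=I$ and $\phi=H$ in (20). Using (14), (15), (25) and (26),

$$EI=1+\gamma+O(\gamma^2),\qquad wEH=1+\beta^2E_0[Ih'^2]+O(\beta^4).$$

Also $Ec(z)=1-\gamma Eh+O(\gamma^4)=1+O(\gamma^2)$. Hence the limit of $\Lambda$ is $1+\gamma+O(\gamma^2)$, and

$$Z_0\le(N+\gamma)\big(1+k_0\beta^2+O(\beta^4)\big). \tag{27}$$

For the force, write $c^2=c+c(c-1)$ and average over the angles:

$$A_0=1-\gamma E[Ih]+\alpha^2E\big[HI+I^2/2+\beta^2Ih^2\big]+O(\gamma^4).$$

By (25), and by (26) with $\tau=I-1$, the last expectation is $N(1+O(\beta^2))$. Consequently,

$$A_0=(1-\gamma)\big(1+\beta^2+O(\beta^4)\big). \tag{28}$$

Finally,

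$$(N+\gamma)(1-\gamma)=\frac{1+r-\gamma^2-r\gamma^3}{1+r\gamma}\le\frac{1+r}{1+r\gamma}.$$

By (21), (27) and (28), the limit of $G^2$ is at least $(1+r\gamma)\big(1-(1+k_0)\beta^2-C\beta^4\big)$. Since $\beta^4\le2\gamma$, a sufficiently small $\gamma_0$ makes both inequalities in (17) strict in the limit. They therefore hold for all small $\delta$ in the subsequence. ∎

To compare the two sides, define the best gain in the soft limit, for $1<\Lambda_0\le\infty$, by

$$\Gamma(r,\Lambda_0)=\lim_{\bar A\downarrow0}\ \sup\{G:\text{admissible laws with }A\le\bar A,\ \Lambda\le\Lambda_0\}.$$

**Corollary 1.** Let $r\ge1$ and $K_0=1+r(1-1/\Lambda_0)$.

1. There is an absolute constant $c_0>0$ such that $c_0K_0\le\Gamma^2\le K_0$.
2. As $\Lambda_0\downarrow1$, $\Gamma^2/K_0\to1$ uniformly in $r$.
3. If $r>2+2\sqrt2$, then $\Gamma>1$ for every $\Lambda_0>1$.

**Proof.** The upper bound follows from (9). In Theorem 3 take $\gamma=\min\big(\gamma_0,(\Lambda_0-1)/(1+\varepsilon)\big)$. Then $\Lambda\le\Lambda_0$, and (15) gives

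$$\Gamma^2\ge(1+r\gamma)(1-3\sqrt{2\gamma}).$$

For part 1, fix $\varepsilon=1/2$ and reduce $\gamma_0$ so that $\gamma_0\le1/72$. Since $K_0\le1+r\min(1,\Lambda_0-1)$, one obtains $\Gamma^2\ge\gamma_0K_0/2$.

For part 2, $1+r\gamma\ge K_0/(1+\varepsilon)$ when $\Lambda_0$ is close to 1. Moreover, $\gamma\to0$ and $\varepsilon$ is arbitrary.

For part 3, fix $r$ and let $\gamma\to0$ in (17). The bound on $G^2$ is $1+\gamma\big(r-(2+\varepsilon)\sqrt{1+r}\big)+O(\gamma^2)$. The coefficient of $\gamma$ is positive for small $\varepsilon$ when $r>2+2\sqrt2$. ∎

## IV. Example and discussion

The entries of Table I in Ref. [1] appear displaced relative to their labels. Read in their natural order, they give $m_s=240$ kg, $m_u=23.61$ kg and $k_t\approx181819$ N/m, with linear passive coefficients $15394$ N/m and $1385.4$ Ns/m. Then $r\approx10.17$, $\mu\omega_0\approx565$ Ns/m and $\mu\omega_0^2\approx14.8$ kN/m.

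By (6), the linearized passive suspension has $A\approx2.89$. The range $A\le2$ therefore contains every design that lowers its RMS acceleration by at least 17%. Table I evaluates (9), rounded upward.

**Table I. Upper bounds on the gain $G$ for this vehicle**

| Class | Soft limit | All $A\le2$ |
|---|---|---|
| Any spring, linear damper | 1 | 1 |
| $\Lambda\le1.01$ | 1.05 | 1.10 |
| $\Lambda\le1.1$ | 1.39 | 1.56 |
| $\Lambda\le2$ | 2.47 | 2.64 |
| Any controller under Assumption 1 | 3.35 | 3.48 |

In system (1), the linear reference model with $c=0.1$ and $k=0.05$, that is, about 56 Ns/m and 741 N/m, has $A=0.125$. It already lowers the RMS acceleration by 79%, at about five times the passive stroke. A reduction of this size is thus not in itself evidence of beneficial nonlinearity. On the other hand, $r>2+2\sqrt2$, so Corollary 1 shows that a beneficial nonlinearity does exist for this vehicle.

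The results have the following limits.

- The constants $\gamma_0$ and $c_0$ have not been computed. The gain at $r\approx10.17$ is proved to be strict, but its size is not determined.
- The constructed laws are very soft and are tuned to $\sigma$. They are not claimed to meet hard limits on stroke or tyre load.
- Tyre damping is omitted, although it is not negligible beside a very light damper.
- The bounds involving $\Lambda$ assume exact tracking. A controller with a nonzero tracking error is covered only by the last row of Table I.
- The X-shaped model is defined on a bounded interval and must be continued smoothly outside its working stroke. Whether symmetric laws of its type, $f(z)+c(z)v$, can match the bound is not settled here.

## V. Conclusion

This paper quantified the benefit of nonlinearity in an exactly tracked spring–damper reference model, for a quarter car with an undamped tyre on a Brownian road. Firstly, an entropy balance bounds the gain of every admissible soft design through its damping ratio. With a linear damper, no spring improves the product of acceleration and stroke in this range, and linear springs remain optimal for an explicit family of costs that includes the tyre load. Secondly, position-dependent and asymmetric damping attains the order of the bound in the soft limit, so the best gain there grows as the square root of the mass ratio. The exact constant for large damping ratios and the effect of tyre damping remain open.

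## Appendix A. Existence of a density

Let $F=f(z)+c(z)v+\psi(v)$ with arbitrary smooth $f,c,\psi$. Let $X_0$ be the drift of (3) and $X_1=\partial_q$. Then

$$X_2=[X_1,X_0]=\partial_v-\partial_s,\qquad X_3=[X_2,X_0]+(1+r)X_1=\partial_z-F_v\partial_v,$$

$$[X_2,X_3]=-\psi''\partial_v,\qquad [X_3,X_0]=-F_vX_3+rF_vX_1+\big((q-F)\psi''-f'\big)\partial_v .$$

Thus $f'\partial_v$ is a combination of these fields with smooth coefficients. If $f'$ never vanishes, the fields span $\mathbb R^4$ and Proposition 1 applies. This covers (16). If $\psi=0$, then $[X_3,f^{(j)}\partial_v]=f^{(j+1)}\partial_v$, so it suffices that all zeros of $f'$ have finite order.

## Appendix B. Moment bounds uniform in $\delta$

Fix $r$ and $\gamma$. Put $\tilde p=p+\delta^2\Psi$ and $[x]=1+|x|$. From (18), (19) and the Lipschitz continuity of $P$,

$$L_\delta\eta=\delta^2\tilde p-\delta^3P(\eta)/r+O\big(\delta^3(1+|a|+|b|)+\delta^4[x]\big),$$

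$$L_\delta\tilde p=-\delta^2\eta+O(\delta^4[x]),\qquad L_\delta a=b,\qquad L_\delta b=-a-\delta^3c(z)b+O(\delta^4[x]).$$

The noise coefficients of these four variables are $O(\delta^{3/2})$. Define

$$Q_1=\eta^2+\tilde p^2-\frac\delta{2r}\eta\tilde p,\qquad Q_2=a^2+b^2+\frac{\delta^3}2ab .$$

Since $c\ge1/2$ and $\eta P(\eta)\ge\eta^2/2$,

$$\delta^{-3}L_\delta Q_1\le-\frac{\eta^2+\tilde p^2}{2r}+C(1+|\eta|)(1+|a|+|b|)+C\delta[x]^2,$$

$$\delta^{-3}L_\delta Q_2\le-\frac{a^2+b^2}2+2+C\delta[x]^2 .$$

Let $Q=1+Q_1+\lambda Q_2$, choosing first $\lambda$ large and then $\delta$ small. Then $Q$ is comparable to $[x]^2$ uniformly in $\delta$, and Young's inequality gives $L_\delta Q\le\delta^3(C-Q/C)$. Moreover, $|(\partial_a-\partial_y)Q|^2\le CQ$. Hence

$$L_\delta Q^j\le\delta^3(C_j-Q^j/C_j)$$

for every integer $j\ge1$, with constants independent of $\delta$. Proposition 2 gives the required invariant probabilities and moment bounds.
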